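# A short proof of the optimal single-candlestick volatility formulas

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C22

**Keywords:** Spot volatility; Range-based estimation; Equivariance; Reflection principle; Polygamma functions

**Abstract.** We give a short proof of the closed-form spot variance and volatility estimators of Bollerslev, Li and Li (2024). For Itô semimartingale prices with finitely active jumps and locally mean-square Hölder volatility, these minimize the asymptotic Stein or quadratic risk among scale-equivariant functions of one candlestick. Once Brownian motion is averaged over its scale, the reflection principle yields a difference equation that the polygamma recurrence solves. The resulting proof uses no infinite series and does not require the joint density of the Brownian high, low and close.

## 1. Introduction

The volatility of an asset price changes over time and has to be estimated from short stretches of data. The candlestick, which records the open, high, low and close over an interval, is a widely available summary of such a stretch. Bollerslev, Li and Li (2024), henceforth BLL, found the scale-equivariant estimators of spot variance and volatility that use one candlestick with the least asymptotic Stein or quadratic risk. Their main result, Theorem 2 in both their numbering and ours, expresses these estimators through polygamma functions. We give a simpler proof of that result under the same assumptions.

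Range-based estimation goes back to Parkinson (1980) and Garman and Klass (1980), who considered quadratic estimators. Meilijson (2011) improved on the latter by using a symmetry of the Brownian candlestick. Saichev et al. (2009) allowed all homogeneous estimators in the Brownian model, and expressed the minimum-variance unbiased ones through radial integrals of the candlestick density. The formulas of BLL involve the same integrals, and evaluating them is the main work in their proof. They start from the Gaussian series for Brownian motion between two barriers, differentiate and integrate it term by term, and recover polygamma functions by partial fractions. The normalizing integral needs its own argument, because the series for it diverge when taken separately. Bollerslev et al. (2026) give an integral representation suited to numerical work with several candlesticks.¹

Our proof integrates over the scale before doing anything else. The density of the close is then a pure power, proportional to $|x|^{-q-1}$. Reflecting the path at its first exit from an interval gives a first-order difference equation driven by this power. The polygamma function $\psi_q$ solves it, since $\psi_q(x+1)-\psi_q(x)$ is a multiple of $x^{-q-1}$. The functions in BLL's formulas then come from differentiating a sum of four terms twice. The argument is the same for every integer $q\ge0$, so the normalizing integral needs no special treatment.

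The ingredients are classical. Conditioning on the shape of the data and averaging over scale are due to Pitman (1939); see also Section 3.3 of Lehmann and Casella (1998). Our difference equation is the one that underlies the method of repeated reflections. Scaling arguments for scale-free Brownian functionals appear in Pitman and Yor (1999), and Biane et al. (2001) survey the links between Brownian extrema and zeta functions. What we add, and have not seen elsewhere, is to solve the reflection equation after averaging over scale, so that the Gaussian series is never formed.

Section 2 describes the setting, states the results and compares the two proofs. Section 3 concludes. The Appendix contains all proofs, including that of the coupling theorem on which the notion of asymptotic risk rests.

¹ We describe that paper from recollection and have not consulted its proofs. The comparison in Section 2.3 is with BLL, whose derivation of the polygamma formulas is the only one known to us.

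## 2. Range-based estimation of spot volatility

### 2.1. Setting and asymptotic risk

We work in the setting of BLL. The log price is

$$P_t=P_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad 0\le t\le T. \tag{2.1}$$

Here $W$ is a standard Brownian motion, and the drift $b$ and the positive volatility $\sigma$ are càdlàg and adapted. The process $J$ is driven by a Poisson random measure and moves only by jumps. Its spot Lévy measure is $F_t$.

**Assumption 1.** There are stopping times $T_m\uparrow\infty$, finite constants $K_m$ and a constant $\kappa>0$ such that, for every $m$:

(i) $|b_t|+\sigma_t+\sigma_t^{-1}+F_t(\mathbb R\setminus\{0\})\le K_m$ for $t\le T_m$;

(ii) $\mathbb E|\sigma_{t\wedge T_m}-\sigma_{s\wedge T_m}|^2\le K_m|t-s|^{2\kappa}$ for $s,t\in[0,T]$.

Fix $t$, let $\Delta_n\to0$, and choose intervals $\mathcal T_i=[(i-1)\Delta_n,i\Delta_n]\subset[0,T]$ with $i\Delta_n\to t$. The candlestick $(r_i,u_i,l_i)$ consists of the terminal value, supremum and infimum of

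$$\Delta_n^{-1/2}\big(P_s-P_{(i-1)\Delta_n}\big),\qquad s\in\mathcal T_i.$$

For any candlestick $(r,u,l)$, the range is $w=u-l$ and the asymmetry is $a=|u+l-r|$.

An estimator $S=f(r_i,u_i,l_i)$ of $\sigma_t^p$, with $f$ Borel, is *scale-equivariant* if $f(\lambda x)=\lambda^pf(x)$ for all $\lambda>0$. It is *regular* if $f$ is continuous Lebesgue almost everywhere. Let $\zeta_i$ be the candlestick formed from $W$ in place of $P$. It has the law of

$$\zeta=\Big(B_1,\ \max_{[0,1]}B,\ \min_{[0,1]}B\Big),$$

where $B$ is a standard Brownian motion.

**Theorem 1** (BLL). *If Assumption 1 holds and $i\Delta_n\to t$, every regular scale-equivariant estimator satisfies $S/\sigma_t^p=f(\zeta_i)+o_p(1)$.*

Accordingly, the *asymptotic risk* of $S$ under a loss $L$ is defined as $\mathbb E[L(f(\zeta))]$, and $S$ is *asymptotically unbiased* if $\mathbb E[f(\zeta)]=1$. A regular scale-equivariant estimator with the least asymptotic risk is called asymptotic minimum-risk scale-equivariant (AMRE).

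### 2.2. Optimal estimators for variance and volatility

The two losses are

$$L_{\rm Stein}(x)=x-\log x-1,\qquad L_{\rm Quad}(x)=(x-1)^2,$$

with $L_{\rm Stein}(x)=\infty$ for $x\le0$. For an integer $q\ge0$, let $\psi_q$ be the derivative of order $q+1$ of $\log\Gamma$. Following BLL, set

$$\begin{aligned}
G_q(y)={}&\psi_q\big(\tfrac{1-y}2\big)+\psi_q\big(\tfrac{1+y}2\big)-\frac{y}{q+1}\Big(\psi_{q+1}\big(\tfrac{1-y}2\big)-\psi_{q+1}\big(\tfrac{1+y}2\big)\Big)\\
&-\frac{1-y^2}{4(q+1)(q+2)}\Big(\psi_{q+2}\big(\tfrac{1-y}2\big)+\psi_{q+2}\big(\tfrac{1+y}2\big)\Big),\\[4pt]
H_q(z)={}&\psi_q\big(1-\tfrac z2\big)+\psi_q\big(\tfrac z2\big)-\frac{z}{q+1}\Big(\psi_{q+1}\big(1-\tfrac z2\big)-\psi_{q+1}\big(\tfrac z2\big)\Big)\\
&+\frac{z^2}{4(q+1)(q+2)}\Big(\psi_{q+2}\big(1-\tfrac z2\big)+\psi_{q+2}\big(\tfrac z2\big)\Big).
\end{aligned} \tag{2.2}$$

We abbreviate

$$D_q(r,u,l)=G_q(a/w)-H_q(|r|/w),\qquad \gamma_q=\frac{(-1)^q(q+1)(q+2)}{2^{q+1}\,q!}\,\mathbb E|B_1|^q. \tag{2.3}$$

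In particular,

$$\gamma_0=1,\qquad\gamma_1=-\frac3{\sqrt{2\pi}},\qquad\gamma_2=\frac34,\qquad\gamma_4=\frac{15}{128}. \tag{2.4}$$

**Theorem 2.** *Suppose that Assumption 1 holds and $i\Delta_n\to t$. Let $p\ge1$ be an integer, and evaluate each $D_q$ at $(r_i,u_i,l_i)$. The AMRE estimators of $\sigma_t^p$ under the two losses are*

$$S_{p,\rm Stein}=w_i^p\,\frac{D_0}{\gamma_pD_p},\qquad S_{p,\rm Quad}=w_i^p\,\frac{\gamma_pD_p}{\gamma_{2p}D_{2p}}, \tag{2.5}$$

*and $S_{p,\rm Stein}$ is asymptotically unbiased. The optimal functions are unique up to sets of probability zero under the law of $\zeta$. In particular:*

*(a) for the spot variance,*

$$S_{2,\rm Stein}=\frac{4w_i^2}{3}\cdot\frac{D_0}{D_2},\qquad S_{2,\rm Quad}=\frac{32w_i^2}{5}\cdot\frac{D_2}{D_4};$$

*(b) for the spot volatility,*

$$S_{1,\rm Stein}=\frac{\sqrt{2\pi}}3\,w_i\cdot\frac{D_0}{-D_1},\qquad S_{1,\rm Quad}=2\sqrt{\frac2\pi}\,w_i\cdot\frac{-D_1}{D_2}.$$

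**Comment 1.** Parts (a) and (b), together with the unbiasedness claim, are Theorem 2 of BLL. The proof shows that these estimators also have the least asymptotic risk when irregular scale-equivariant competitors are allowed.

**Comment 2.** Where a formula in (2.5) is undefined, for example at $r_i=0$, we give the estimator the value $w_i^p$. This preserves equivariance. By Lemma A.2 it affects only a set that is null both for Lebesgue measure and for the law of $\zeta$.

### 2.3. Proof comparisons

Table 1 sets the two proofs of Theorem 2 side by side. Both reduce the problem to the conditional moments of the Brownian range given the shape of the candlestick. The saving lies in how these moments are found. In particular, the two-barrier formula from which BLL start is no longer needed.

**Table 1.** Steps in the two proofs.

| Step | BLL | This paper |
|---|---|---|
| Brownian input | Two-barrier Gaussian series, quoted | Reflection at one stopping time |
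| Integration over scale | Term by term | One Gaussian moment |
| Differentiation | Term by term | Chain rule on four terms |
| Polygamma functions | Partial fractions in four half-series | One recurrence |
| The case $q=0$ | Separate calculation | Same calculation |
| Reduction to range, absolute return and asymmetry | Factorization and Rao–Blackwell theorems | Read off from the answer |
| Minimization of risk | Pitman's argument, quoted | Pitman's argument, written out |

The proof also explains the form of (2.2). Up to a constant, $w^{-q-3}D_q$ is the mixed derivative, in the two barriers, of the four-term expression (A.6).

## 3. Concluding remarks

The optimal single-candlestick estimators follow from Brownian scaling, the reflection principle and the polygamma recurrence. The argument covers every positive integer power of volatility. It does not cover the precision $\sigma_t^{-1}$, which BLL treat in their supplement, because $\mathbb E|B_1|^{-1}=\infty$. Nor does it give closed forms for several candlesticks, since averaging over a common scale makes them dependent.

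## Appendix A. Proofs

Besides basic measure theory and stochastic calculus, we use three standard facts.

**(F1)** A Brownian motion reflected about its position at a stopping time, from that time on, is a Brownian motion (Mörters and Peres, 2010, Section 2.2).

**(F2)** For each integer $q\ge0$, the function $\psi_q$ is real analytic on $(0,\infty)$ and satisfies $\psi_q(x+1)-\psi_q(x)=(-1)^qq!\,x^{-q-1}$. Moreover, $\psi_q'(x)\to0$ as $x\to\infty$ (Olver et al., 2010, Sections 5.2, 5.5 and 5.15).

**(F3)** A real analytic function on a connected open subset of Euclidean space either vanishes identically or has a Lebesgue-null zero set (Mityagin, 2020).

A *cone* is a set invariant under multiplication by positive scalars. Almost surely $B_1\neq0$, and both $B$ and its time reversal $B_{1-s}-B_1$ take positive and negative values. Hence $\zeta$ lies almost surely in the open cone

$$\mathcal C=\{(r,u,l):\ r\ne0,\ \ l<\min(0,r),\ \ u>\max(0,r)\}.$$

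Every candlestick lies in the closure of $\mathcal C$, and the boundary of $\mathcal C$ is Lebesgue-null.

**Proof of Theorem 1.** We follow BLL's argument. Put $\tau=(i-1)\Delta_n$ and fix $m$. The probability that $T_m>T$ and $J$ jumps in $\mathcal T_i$ is at most $K_m\Delta_n$. On $\{T_m>T\}$, the drift contributes at most $K_m\Delta_n$ over $\mathcal T_i$. Doob's inequality and Assumption 1(ii) give

$$\mathbb E\sup_{s\in\mathcal T_i}\Big|\int_\tau^s(\sigma_{v\wedge T_m}-\sigma_{\tau\wedge T_m})\,dW_v\Big|^2\le4K_m\Delta_n^{1+2\kappa},\qquad \mathbb E|\sigma_{\tau\wedge T_m}-\sigma_{t\wedge T_m}|^2\to0.$$

Since $\mathbb P(T_m>T)\to1$ as $m\to\infty$, we obtain

$$\sup_{s\in\mathcal T_i}\big|P_s-P_\tau-\sigma_t(W_s-W_\tau)\big|=o_p(\Delta_n^{1/2}).$$

The terminal value, supremum and infimum are Lipschitz in the uniform norm. Thus $Y_n=(r_i,u_i,l_i)/\sigma_t$ equals $\zeta_i+o_p(1)$, and $(Y_n,\zeta_i)$ converges in law to $(\zeta,\zeta)$.

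The discontinuities of $f$ form a Lebesgue-null Borel cone. By Lemma A.2(i), whose proof does not use Theorem 1, $\zeta$ avoids this cone almost surely. The continuous mapping theorem gives $f(Y_n)-f(\zeta_i)=o_p(1)$, and $f(Y_n)=S/\sigma_t^p$ by equivariance. □

Two lemmas lead to Theorem 2. Lemma A.1 computes the law of the Brownian candlestick averaged over scale. Lemma A.2 converts it into conditional moments.

**Lemma A.1.** *For each integer $q\ge0$, the measure*

$$\mu_q(A)=\int_0^\infty\mathbb P(v\zeta\in A)\,v^{-q-1}\,dv$$

*has Lebesgue density $\gamma_qD_q/(2w^{q+3})$ on $\mathcal C$.*

**Proof of Lemma A.1.** Put $k=q+1$. Let $X$ be the coordinate process on $C[0,1]$ under the measure

$$\mathbb Q=\int_0^\infty\mathbb P(vB\in\cdot\,)\,v^{-k}\,dv,$$

so that $\mu_q$ is the distribution of the candlestick of $X$. With $\varphi$ the standard normal density, $X_1$ has density

$$\nu(x)=\int_0^\infty\varphi(x/v)\,v^{-k-1}\,dv=\tfrac12\,\mathbb E|B_1|^q\,|x|^{-k},\qquad x\ne0. \tag{A.1}$$

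*Step 1: Reflection.* Fix $l<0<u$. Split this density as $\nu=U+V+N$, according to whether $X$ reaches $u$ first, reaches $l$ first, or reaches neither by time 1. Identities between densities are understood almost everywhere.

Reflect the path from the time it first reaches $\{l,u\}$. This does not change which barrier is reached first. By (F1) it preserves the law of every $vB$, and therefore $\mathbb Q$. Hence

$$U(2u-x)=U(x),\qquad V(2l-x)=V(x). \tag{A.2}$$

Outside $(l,u)$ we have $N=0$, so $U+V=\nu$ there. For $x>u$, both $x$ and $2l-x$ lie outside $(l,u)$, and (A.2) gives

$$\nu(x)-U(x)=V(x)=V(2l-x)=\nu(x-2l)-U(x+2w). \tag{A.3}$$

*Step 2: The recurrence.* For $x>0$ define

$$\Phi(x)=c\,w^{-k}\,\psi_q\Big(\frac{x}{2w}\Big),\qquad c=\frac{(-1)^q\,\mathbb E|B_1|^q}{2^{q+2}\,q!}.$$

By (F2) and (A.1),

$$\Phi(x+2w)-\Phi(x)=\nu(x). \tag{A.4}$$

By (A.3) and (A.4), the function $U(x)-\Phi(x-2l)+\Phi(x)$ has period $2w$ on $(u,\infty)$. It tends to zero at infinity, because $0\le U\le\nu$ and $\Phi'\to0$. It therefore vanishes.

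Now let $r\in(l,u)$. Take $x=2u-r$ and use (A.2), and then apply the same argument to $-X$. This gives

$$U(r)=\Phi(2w-r)-\Phi(2u-r),\qquad V(r)=\Phi(2w+r)-\Phi(r-2l). \tag{A.5}$$

Put $\delta=u+l-r$, so that $2u-r=w+\delta$ and $r-2l=w-\delta$. Subtracting both expressions in (A.5) from $\nu(r)=\Phi(2w+|r|)-\Phi(|r|)$ leaves

$$N=\Phi(w-\delta)+\Phi(w+\delta)-\Phi(2w-|r|)-\Phi(|r|). \tag{A.6}$$

Equivalently, $N=c\,w^{-k}\big(\alpha(y)-\beta(z)\big)$, where $y=\delta/w$, $z=|r|/w$ and

$$\alpha(y)=\psi_q\big(\tfrac{1-y}2\big)+\psi_q\big(\tfrac{1+y}2\big),\qquad\beta(z)=\psi_q\big(1-\tfrac z2\big)+\psi_q\big(\tfrac z2\big).$$

*Step 3: Differentiation.* By definition,

$$N\,dr=\mathbb Q(X_1\in dr,\ \max X<u,\ \min X>l),$$

and (A.6) is a smooth function of $(r,u,l)\in\mathcal C$. Taking differences in $u$ and $l$ shows that the $\mu_q$-measure of any box $(r_1,r_2]\times[u_1,u_2)\times(l_1,l_2]$ with closure in $\mathcal C$ is the integral of $-\partial_u\partial_lN$ over that box. Such boxes determine the measure, so $\mu_q$ has density $-\partial_u\partial_lN$.

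In the coordinates $(r,w,\delta)$ we have $-\partial_u\partial_l=\partial_w^2-\partial_\delta^2$. The chain rule gives $\partial_\delta^2\big(w^{-k}\alpha\big)=w^{-k-2}\alpha''$ and

$$\partial_w^2\big(w^{-k}\alpha\big)=w^{-k-2}\big(k(k+1)\alpha+2(k+1)y\alpha'+y^2\alpha''\big).$$

The last formula also holds with $(\beta,z)$ in place of $(\alpha,y)$, and $\beta(z)$ does not depend on $\delta$. The density is therefore

$$\frac{c\,k(k+1)}{w^{k+2}}\left[\Big(\alpha+\frac{2y}{k}\alpha'-\frac{1-y^2}{k(k+1)}\alpha''\Big)-\Big(\beta+\frac{2z}{k}\beta'+\frac{z^2}{k(k+1)}\beta''\Big)\right].$$

Since $\psi_q'=\psi_{q+1}$, the two expressions in parentheses are $G_q(y)$ and $H_q(z)$ as defined in (2.2). Finally, $G_q$ is even, $|y|=a/w$, and $c\,k(k+1)=\gamma_q/2$. □

**Lemma A.2.** *Let $\xi=\max_{[0,1]}B-\min_{[0,1]}B$ be the range, let $Z=\zeta/\xi$ be the shape, and let $q\ge0$ be an integer. Then:*

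*(i) $\mathbb P(\zeta\in A)=0$ for every Lebesgue-null Borel cone $A$;*

*(ii) $\gamma_qD_q>0$ almost everywhere on $\mathcal C$, and almost surely at $\zeta$;*

*(iii) $\mathbb E[\xi^q\mid Z]=\gamma_qD_q(\zeta)/D_0(\zeta)$.*

**Proof of Lemma A.2.** Let $h\ge0$ be Borel with $h(vx)=h(x)$ for all $v>0$. Since $\int_0^\infty\mathbf 1\{1<v\xi<e\}\,dv/v=1$, Tonelli's theorem and Lemma A.1 give

$$\mathbb E[h(\zeta)\,\xi^q]=\int_{\{1<w<e\}}h\,w^q\,d\mu_q=\int_{\mathcal C\cap\{1<w<e\}}h\,\frac{\gamma_qD_q}{2w^3}\,dr\,du\,dl. \tag{A.7}$$

Taking $q=0$ and $h=\mathbf 1_A$ proves (i).

On each of the convex open sets $\mathcal C\cap\{r>0\}$ and $\mathcal C\cap\{r<0\}$, the function $\gamma_qD_q$ is real analytic. By Lemma A.1 it is nonnegative, and it does not vanish identically on either set, because both have positive $\mu_q$-measure. By (F3) its zeros form a Lebesgue-null cone. Together with (i), this proves (ii).

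The right side of (A.7) is unchanged when $(h,q)$ is replaced by $(h\gamma_qD_q/D_0,\ 0)$. Hence

$$\mathbb E[h(\zeta)\,\xi^q]=\mathbb E\big[h(\zeta)\,\gamma_qD_q(\zeta)/D_0(\zeta)\big].$$

The variables $h(\zeta)$ are exactly the nonnegative Borel functions of $Z$, and $\gamma_qD_q(\zeta)/D_0(\zeta)$ is one of them. This proves (iii). □

**Proof of Theorem 2.** Write $M_q=\mathbb E[\xi^q\mid Z]$. Since $|B_1|\le\xi\le2\max_{[0,1]}|B|$, both $\log\xi$ and all positive powers of $\xi$ are integrable.

For any scale-equivariant $f$ we have $f(\zeta)=\theta\,\xi^p$, where $\theta=f(Z)$. Under Stein's loss we may assume $\theta>0$ almost surely, as the risk is otherwise infinite. Conditioning on $Z$ gives

$$\begin{aligned}
\mathbb E[L_{\rm Stein}(f(\zeta))\mid Z]&=L_{\rm Stein}(\theta M_p)+\big\{\log M_p-p\,\mathbb E[\log\xi\mid Z]\big\},\\
\mathbb E[L_{\rm Quad}(f(\zeta))\mid Z]&=M_{2p}\Big(\theta-\frac{M_p}{M_{2p}}\Big)^2+\Big\{1-\frac{M_p^2}{M_{2p}}\Big\}.
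\end{aligned}$$

The terms in braces do not depend on $f$. They are nonnegative by Jensen's inequality. They are also integrable, being at most $M_p+p\,\mathbb E[\,|\log\xi|\mid Z]$ and $1$, respectively. The two risks are therefore minimal exactly when, almost surely,

$$\theta=1/M_p\quad\text{(Stein)},\qquad\theta=M_p/M_{2p}\quad\text{(quadratic)}.$$

By Lemma A.2(iii), these choices are the estimators in (2.5).

Both estimators are scale-equivariant. They are continuous at every point of $\mathcal C$ where $D_pD_{2p}\neq0$, so they are regular by Lemma A.2(ii). Hence they are AMRE. The Stein estimator is asymptotically unbiased because $\mathbb E[\xi^p/M_p]=1$. Inserting the constants (2.4) into (2.5) with $p=2$ and $p=1$ gives (a) and (b). □
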